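# Baseline Bootstrapping from Off-Baseline Data: The Optimal Exponent of the Count Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Policy Improvement with Baseline Bootstrapping (SPIBB) adds probability only to state-action pairs observed at least $N_\wedge$ times. Its analysis gives a loss of order $N_\wedge^{-1/2}$ and requires data collected by the baseline. We study complete trajectories collected by another stationary policy that covers the baseline's actions, in an MDP with $S$ states and discount $\gamma\ge1/2$.

An explicit exponent $\alpha\in(0,1/2]$, computed from $\gamma$ and the Rényi divergences between the two policies, governs the loss. Both SPIBB variants lose at most $(S/N_\wedge)^\alpha$, up to logarithms and factors in the horizon and the number of actions. The exponent is $1/2$ exactly when $\gamma^2(1+\chi^2)\le1$ in every state.

Beyond this point we prove a matching lower bound for every fixed pair of baseline and full-support behavioural action distributions, provided that $S$ is at least polylogarithmic in $N_\wedge$. It applies to any algorithm that must compete with the SPIBB policy class without being given the behavioural policy. The optimal threshold for loss $\zeta$ is then $\widetilde\Theta(S\zeta^{-1/\alpha})$. On acyclic MDPs, knowing the behavioural policy removes the factor $S$ but leaves the exponent unchanged.

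## 1. Introduction

The policy that one wishes to improve is often not the one that produced the logs. The data may come from an earlier release, from a randomized trial, or from the current system with exploration noise added. A safety guarantee is only useful in these situations if it tolerates some mismatch between the two policies.

Safe Policy Improvement (SPI) asks for a policy, trained on a fixed dataset, that is nearly as good as a given baseline or better (Thomas et al., 2015; Petrik et al., 2016). Laroche et al. (2019) approach it by copying the baseline on all pairs whose count is below a threshold $N_\wedge$. They state a loss bound of order $N_\wedge^{-1/2}$ for their algorithm $\Pi_b$-SPIBB, and leave a second algorithm, $\Pi_{\le b}$-SPIBB, without one. Their argument needs the baseline to have collected the data. They identify this as a limitation, and report in their Section 3.2 that both algorithms still do well on a gridworld with uniformly random data.

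In this paper, we determine how far the guarantee extends. Section 2 defines the mismatch exponent $\alpha$ and proves that both algorithms, unmodified, achieve the rate $(S/N_\wedge)^\alpha$ up to logarithms. To our knowledge, no bound has been published for either algorithm on off-baseline data, or for $\Pi_{\le b}$-SPIBB on any data. The section also treats a known behavioural policy on acyclic MDPs, and discusses related work.

Section 3 gives the lower bounds, for mismatches with $\gamma^2(1+\chi^2)\ge1$. MDPs with $O(\ln^3N_\wedge)$ states already force the exponent $\alpha$ on every algorithm that competes with the SPIBB policy class. Larger MDPs also force the factor $S$, up to a logarithm, when the behavioural policy is hidden. With the discount factor and behavioural policy of the gridworld experiment, the worst-case threshold can grow as $\zeta^{-27}$ rather than $\zeta^{-2}$.

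Section 4 concludes. All proofs are in the appendix.

## 2. SPIBB with Off-Baseline Data

The environment $M^*$ has a set $\mathcal X$ of $S$ non-terminal states, a set $\mathcal A$ of $A\ge2$ actions, random rewards in $[-R_{max},R_{max}]$, and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$. Policies are stationary, and $\rho(\pi)=V^\pi(x_0)$ is the performance of $\pi$ in $M^*$. An MDP is *acyclic* if no trajectory can visit a state twice.

The dataset $\mathcal D$ contains $n$ independent trajectories from $x_0$. Each follows a *behavioural policy* $\mu$ until termination, which is assumed to occur almost surely. The *baseline* $\pi_b$ is known. We denote counts by $N_{\mathcal D}$ and the maximum likelihood MDP by $\widehat M$.

In $\widehat M$, an unseen pair terminates with an arbitrary default payoff in $[-V_{max},V_{max}]$. Here $V_{max}\ge R_{max}$ bounds the absolute action values of all policies in both $M^*$ and $\widehat M$. One can always take $V_{max}=HR_{max}$, and $V_{max}=R_{max}$ when rewards are paid only on termination.

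### 2.1 Policy classes and criterion

For an integer $N_\wedge\ge2$, the bootstrapped set is $\mathfrak B=\{(x,a):N_{\mathcal D}(x,a)<N_\wedge\}$. It defines two policy classes:

$$\Pi_b=\{\pi:\pi(a|x)=\pi_b(a|x)\text{ on }\mathfrak B\},\qquad \Pi_{\le b}=\{\pi:\pi(a|x)\le\pi_b(a|x)\text{ on }\mathfrak B\}.$$

Each SPIBB variant runs policy iteration in $\widehat M$ over its class, so its output is optimal in that class at every state of $\widehat M$. In a state with no bootstrapped action, it plays a single greedy action.

Safety alone admits no lower bound, since an algorithm may return $\pi_b$. We use the stronger criterion of Lemma 2 of Laroche et al. (2019), the *regret*

$$\operatorname{Reg}(\widehat\pi)=\max_{\pi\in\Pi_b}\rho(\pi)-\rho(\widehat\pi).$$

Since $\pi_b\in\Pi_b$, a regret of at most $\zeta$ implies $\rho(\widehat\pi)\ge\rho(\pi_b)-\zeta$. For SPIBB itself, our lower bounds also apply directly to the loss against the baseline.

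### 2.2 The mismatch exponent

Let $b$ and $m$ be distributions on $\mathcal A$, with $m(a)>0$ whenever $b(a)>0$. For $\alpha\in[0,1)$ and $p=1/(1-\alpha)$, set

$$\Phi_\alpha(b,m)=\gamma\Bigg(\sum_{a:\,m(a)>0}m(a)\Big(\frac{b(a)}{m(a)}\Big)^p\Bigg)^{1/p}.$$

This quantity is continuous and non-decreasing in $\alpha$, and $\Phi_0=\gamma<1$. The *mismatch exponent* $\alpha(b,m)$ is the largest $\alpha\le1/2$ with $\Phi_\alpha(b,m)\le1$.

We have $\Phi_{1/2}^2=\gamma^2(1+\chi^2(b\|m))$. The exponent is therefore $1/2$ exactly when $\gamma^2(1+\chi^2)\le1$, and in particular when $b=m$. We call the pair *far* when $\gamma^2(1+\chi^2)\ge1$. For a far pair, the exponent solves $\Phi_\alpha=1$, that is,

$$\alpha\,D_{1/(1-\alpha)}(b\|m)=\ln(1/\gamma),\tag{1}$$

where $D_p$ is the Rényi divergence of order $p$.

### 2.3 A guarantee for both variants

Let $J=\lceil H\ln N_\wedge\rceil$ and $\Lambda=SA\ln(8N_\wedge)+\ln(2/\delta)$. Our upper bounds assume that, for some $\alpha\in(0,1/2]$,

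$$\alpha\le\alpha\big(\pi_b(\cdot|x),\mu(\cdot|x)\big)\quad\text{for all }x\in\mathcal X.\tag{2}$$

**Theorem 1 (Safe policy improvement from off-baseline data).** *Assume (2). Let $\widehat\pi$ be the output of either SPIBB variant. With probability at least $1-\delta$, every policy $\pi$ in that variant's class satisfies $V^{\widehat\pi}(x)\ge V^\pi(x)-\zeta$ at every state, where*

$$\zeta=18\,C_\alpha V_{max}\left(\frac{64JH^2\Lambda}{N_\wedge}\right)^{\alpha},\qquad C_\alpha=\min\Big\{\frac1{1-2\alpha},\,1+\ln N_\wedge\Big\}.$$

*In particular, $\operatorname{Reg}(\widehat\pi)\le\zeta$.*

The algorithms use neither $\mu$ nor $\alpha$, and the bound does not depend on $n$. For $\alpha=1/2$, it has the dependence on $S$ and $N_\wedge$ stated by Laroche et al., up to logarithms, with larger factors in $A$ and $H$.

The proof rests on one inequality. If the behavioural policy reaches a set with probability $h$, then the baseline reaches it with discounted probability $O(h^\alpha)$. We apply this inequality to all the sets on which the model error is large.

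### 2.4 Known behavioural policy

**Theorem 2 (Acyclic MDPs with known behaviour).** *Assume (2), and suppose that $M^*$ is acyclic. There is a polynomial-time algorithm, given $\mu$, whose regret is at most*

$$O\!\left(H^2J\,V_{max}\Big(\frac{J\ln(SAJ/\delta)}{N_\wedge}\Big)^{\alpha}\right)$$

*with probability at least $1-\delta$.*

This algorithm combines the semi-MDP view of Laroche et al. with importance sampling and a robust mean estimator. We use it to identify the factor $S$ in Section 3.2 as the cost of not knowing $\mu$.

### 2.5 Other related works

Later work softens the SPIBB constraint (Nadjahi et al., 2019; Scholl et al., 2022) or estimates the baseline (Simão et al., 2020). Wienhöft et al. (2023) state a threshold logarithmic in $S$, and Sharma et al. (2025) give data-dependent bounds for a related algorithm. All of them measure improvement against the policy that collected the data. Mou and Qian (2024) analyse value estimation at a well-visited state, also on-policy. Our proofs use none of these bounds. Pessimistic methods allow off-policy data, with guarantees expressed through coverage of the comparator's occupancy measure (Liu et al., 2020b; Rashidinejad et al., 2021). Assumption (2) only compares action probabilities within each state.

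The closest lower bound is that of Xiao et al. (2022), who show with a combination lock that passive data collection can be exponentially costly. For a deterministic baseline and uniform behaviour, our construction reduces to such a lock, and the exponent is implicit in their result. A baseline with full support also falls out of a lock, so general pairs need a different construction. Ours uses the classical exponential tilting of a random walk (Siegmund, 1976).

Divergences are known to control importance sampling (Chatterjee and Diaconis, 2018; Papini et al., 2019; Liu et al., 2020a). The Hölder step in our upper bound is the usual probability-preservation property of Rényi divergence (Mironov, 2017). Here it is applied to an algorithm that forms no importance weights.

The benefit of known action probabilities goes back to Robins and Ritov (1997). Ma et al. (2022) and Zeng et al. (2024) quantify it for one-step estimation. As they do, we use moment matching in the manner of Wu and Yang (2019). We combine it with the random walk to obtain the joint dependence on $S$ and $N_\wedge$.

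## 3. Lower Bounds on the Count Threshold

Throughout this section, $(b,m)$ is a far pair with $m_0=\min_am(a)>0$, and $\alpha=\alpha(b,m)$. Let $\mathcal C_S(b,m)$ be the set of instances $(M^*,\pi_b,\mu)$ with at most $S$ states and $V_{max}=1$ in which every state satisfies

$$\big(\pi_b(\cdot|x),\mu(\cdot|x)\big)=(b,m)\qquad\text{or}\qquad\pi_b(\cdot|x)=\mu(\cdot|x).$$

All these instances satisfy (2). An *algorithm* receives $\mathcal D$, $\pi_b$ and the parameters of the class. It may randomize and may return any stationary policy, including one outside $\Pi_{\le b}$.

### 3.1 Can another algorithm obtain a better exponent?

**Theorem 3 (The exponent is optimal).** *Let $N_\wedge\ge8\ln(200A)$. There are a dataset size $n$ and two acyclic instances in $\mathcal C_S(b,m)$, with $S=O_{b,m}(\ln^3N_\wedge)$ and behaviour $m$ in every state, such that the following holds. Every algorithm has, on one of them and with probability at least $1/3$,*

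$$\operatorname{Reg}(\widehat\pi)\ \ge\ \zeta_0:=\frac1{64}\Big(\frac{m_0}{22N_\wedge}\Big)^\alpha .$$

*Each SPIBB variant has $\rho(\widehat\pi)\le\rho(\pi_b)-2m_0\zeta_0$ on one of them, with probability at least $1/3$.*

The two instances differ only in the sign of the reward at one state. Knowing $\mu$ and all transition probabilities therefore does not help. The states record the time and a rounded log-likelihood ratio of the actions played, and the reward is placed where this ratio first becomes large.

By Theorems 1 and 3, a regret bound of the form $\mathrm{poly}(S)\,\widetilde O(N_\wedge^{-1/2})$ is possible exactly when $\gamma^2(1+\chi^2)\le1$.

### 3.2 Is the number of states a necessary factor?

**Theorem 4 (Joint lower bound).** *There are constants $c_1,C_1>0$, depending on $(b,m)$ but not on $\gamma$, with the following property. Let $N_\wedge\ge C_1$ and $S\ge C_1\ln^3N_\wedge$. For every algorithm that is not given $\mu$, there are an acyclic instance in $\mathcal C_S(b,m)$ and a dataset size for which, with probability at least $1/3$,*

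$$\operatorname{Reg}(\widehat\pi)\ \ge\ c_1\min\Big\{1,\frac{S}{N_\wedge\ln S}\Big\}^{\alpha}.$$

*For each SPIBB variant, the same bound holds for $\rho(\pi_b)-\rho(\widehat\pi)$.*

For fixed $(\gamma,b,m)$ and in this range, both variants are thus minimax optimal in $S$ and $N_\wedge$, up to logarithms.

If $b\ne m$ but the pair is not far, the same proof gives Theorem 4 with exponent $1$. Hence any fixed hidden mismatch, however small, forces a threshold $\Omega(S/\ln S)$ for a sufficiently small constant regret.

### 3.3 How large must the threshold be?

Let $N^\star(\zeta)$ be the least threshold at which some algorithm, not given $\mu$, has regret at most $\zeta$ with probability at least $3/4$, on every instance of $\mathcal C_S(b,m)$ and for every $n$.

**Corollary 1 (Optimal threshold).** *There are $c,C>0$, depending only on $(b,m)$, such that for $\zeta\le c$ and $S\ge C(\alpha^{-1}\ln(1/\zeta))^3$,*

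$$\frac S{\ln S}\Big(\frac c\zeta\Big)^{1/\alpha}\ \le\ N^\star(\zeta)\ \le\ \widetilde O\big(S\zeta^{-1/\alpha}\big).$$

*Here $\widetilde O$ hides constants depending on $(\gamma,b,m)$ and logarithmic factors in $S$ and $1/\zeta$.*

Equation (1) gives $1/\alpha\ge\gamma H\,\mathrm{KL}(b\|m)$. For a fixed mismatch and a fixed $\zeta<c$, the threshold is therefore exponential in the horizon, on MDPs with $O(H^3)$ states.

The gridworld experiment of Laroche et al. has $\gamma=0.95$ and uniform behaviour over four actions. The critical value of $\chi^2$ is then about $0.108$, and the exponent depends on the baseline as follows.

| Baseline distribution $b$ | $\chi^2$ | Threshold exponent $1/\alpha$ |
|---|---|---|
| $(0.35,0.25,0.2,0.2)$ | $0.06$ | $2$ |
| $(0.7,0.1,0.1,0.1)$ | $1.08$ | $\approx9.6$ |
| $(1,0,0,0)$ | $3$ | $\approx27.0$ |

These values are worst cases over MDPs, so they do not conflict with the gridworld results.

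As a second example, take a deterministic baseline whose action is replaced by a random different one with probability $\varepsilon$. Then $\alpha=\min\{1/2,\ \ln\gamma/\ln(1-\varepsilon)\}$, and the square-root rate is kept exactly when $\varepsilon\le1-\gamma^2$.

## 4. Conclusion and Future Work

We determined the best exponent for a count-threshold guarantee when the data do not come from the baseline. The square-root rate holds up to an explicit $\chi^2$ radius and deteriorates continuously beyond it. In that second regime, for a fixed mismatch and enough states, both SPIBB variants are optimal up to logarithms among algorithms that do not know the behavioural policy.

Three questions are not settled here: the optimal dependence on $S$ inside the radius, the optimal polynomial factors in $H$ and $A$, and whether Theorem 2 extends to MDPs with cycles.

## A. Proofs of the Upper Bounds

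In the appendices, $N=N_\wedge$ and $V=V_{max}$. The letter $y$ denotes a state-action pair, and functions of the state are zero after termination.

### A.1 Notations and concentration

Let $\bar N(y)=\min\{N_{\mathcal D}(y),N\}$, and let $\bar N(E)=\sum_{y\in E}\bar N(y)$ for a set $E$ of pairs. For $f:\mathcal X\to[-V,V]$, the model error is

$$e_f(y)=R^*(y)+\gamma P^*f(y)-\widehat R(y)-\gamma\widehat Pf(y).$$

A *source* $o$ is a state or a pair. It is *frequent* if it occurs at least $N$ times in $\mathcal D$. An *excursion* of $o$ starts at an occurrence of $o$ and ends just before the next one, or at termination. Let $q(o,E)$ be the probability that an excursion of $o$ under $\mu$ contains a pair of $E$.

**Lemma 1 (Concentration).** *With probability at least $1-\delta$, both statements hold:*

1. *For every $f:\mathcal X\to[-V,V]$, we have $\sum_y\bar N(y)e_f(y)^2\le16V^2\Lambda$.*
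2. *For every frequent source $o$ and every $E$, we have $Nq(o,E)\le\max\{2\bar N(E),8\Lambda\}$.*

*Proof.* Give each pair an independent infinite sequence of i.i.d. rewards and successors, which the dataset reads in order. Fix $f\in\{-V,V\}^{\mathcal X}$, and let $e_{y,k}$ be the error after $k$ samples of $y$. Define

$$X_y=\sup_{k\ge1}\frac{\min\{k,N\}\,e_{y,k}^2}{4V^2}.$$

Each sample $r+\gamma f(x')$ lies in $[-2V,2V]$. Apply Hoeffding's inequality for each $k<N$, and its maximal form to the reverse martingale $(e_{y,k})_{k\ge N}$. This gives $\mathbb P(X_y>u)\le2Ne^{-u/2}$, hence $\mathbb Ee^{X_y/4}\le2\sqrt{2N}\le4N$.

By independence, $\mathbb P(\sum_yX_y>4\Lambda)\le(4N)^{SA}e^{-\Lambda}$. A union bound over the $2^S$ choices of $f$ costs at most $\delta/2$. The left side of statement 1 is convex in $f$, so the bound extends to the whole cube.

For statement 2, extend $\mathcal D$ to an infinite sequence of trajectories. By the strong Markov property, the successive excursions of a source reachable under $\mu$ are i.i.d. Among the first $N$, the number $B$ that meet $E$ is binomial with mean $Nq(o,E)$. If this mean exceeds $8\Lambda$, Chernoff's bound gives $B\ge Nq(o,E)/2$ except with probability $e^{-\Lambda}$.

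There are at most $(S+SA)2^{SA}\le8^{SA}$ choices of $(o,E)$, so the union bound costs at most $\delta/2$. If $o$ is frequent, its first $N$ excursions are disjoint parts of $\mathcal D$, and therefore $B\le\bar N(E)$. ∎

### A.2 Safe policy improvement

In the next two lemmas, the dataset is fixed and expectations refer to a new trajectory in $M^*$.

**Lemma 2 (Change of measure).** *Assume (2). Let $\pi\in\Pi_{\le b}$, let $x$ be a frequent state, and let $T\ge0$ be the first time a pair of $E$ is played. With $q_E$ the maximum of $q(o,E)$ over frequent sources,*

$$\mathbb E_x^\pi[\gamma^T]\le2(2Jq_E)^\alpha+1/N.$$

*Proof.* Implement $\pi$ as follows. At state $x_t$, draw a proposal $\tilde a_t\sim\pi_b(\cdot|x_t)$. If it is bootstrapped, keep it with probability $\pi(\tilde a_t|x_t)/\pi_b(\tilde a_t|x_t)$. In every other case, *replace* it with a draw from $\pi(\cdot|x_t)$ conditioned on the non-bootstrapped actions.

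Define a *hybrid* process by the same rule, with proposals drawn from $\mu$. It stops if a proposal has baseline probability zero. Let

$$Z_t=\prod_{s=0}^t\frac{\gamma\,\pi_b(\tilde a_s|x_s)}{\mu(\tilde a_s|x_s)},$$

with $Z_t=0$ after the process ends. For $p=1/(1-\alpha)$, assumption (2) makes $Z_t^p$ a non-negative supermartingale under the hybrid law, with mean at most $1$. Hölder's inequality and optional stopping give

$$\mathbb E_x^\pi[\gamma^{T+1};T<J]=\mathbb E^{hyb}[Z_T;T<J]\le\mathbb P^{hyb}(T<J)^\alpha.$$

On $\{T<J\}$, let $t\le T$ be the last time at which the state is $x$ or a replacement occurs. There are two cases.

- A replacement occurs at $t$. The pair then played is frequent. All later proposals up to $T$ are kept, so they form bootstrapped pairs. The path from $t$ to $T$ is thus the beginning of a $\mu$-excursion of that frequent pair.
- No replacement occurs at $t$. Then the path from $t$ to $T$ is the beginning of a $\mu$-excursion of $x$.

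For each fixed $t$, each case has probability at most $q_E$. Hence $\mathbb P^{hyb}(T<J)\le2Jq_E$. The lemma follows from $\gamma\ge1/2$ and $\gamma^J\le1/N$. ∎

**Lemma 3 (Value error at frequent states).** *Assume (2), and let $\epsilon=64JH^2\Lambda/N$. On the event of Lemma 1, every $\pi\in\Pi_{\le b}$ and every frequent state $x$ satisfy*

$$|V^\pi(x)-V^\pi_{\widehat M}(x)|\le9C_\alpha V\epsilon^\alpha.$$

*Proof.* Let $e=e_f$ with $f=V^\pi_{\widehat M}$. For $u\in(0,1]$, let $E_u=\{y:|e(y)|>uV/H\}$, with hitting time $T_u$. Lemma 1 gives first $\bar N(E_u)\le16H^2\Lambda/u^2$, and then $q_{E_u}\le32H^2\Lambda/(Nu^2)$. Since $\epsilon^\alpha\ge1/N$, Lemma 2 yields

$$\mathbb E_x^\pi[\gamma^{T_u}]\le\min\{1,\ 3\epsilon^\alpha u^{-2\alpha}\}.\tag{3}$$

Subtract the two Bellman equations and unroll the difference until $T_1$. The remaining difference of action values is at most $2V$, so

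$$|V^\pi(x)-V^\pi_{\widehat M}(x)|\le\mathbb E_x^\pi\sum_{t<T_1}\gamma^t|e(y_t)|+2V\,\mathbb E_x^\pi[\gamma^{T_1}].$$

For $t<T_1$, we have $|e(y_t)|=(V/H)\int_0^1\mathbf 1\{y_t\in E_u\}\,du$. Also, $\sum_t\gamma^t\mathbf 1\{y_t\in E_u\}\le H\gamma^{T_u}$. The first term is therefore at most $V\int_0^1\mathbb E_x^\pi[\gamma^{T_u}]\,du$.

By (3), this integral is at most $3\epsilon^\alpha/(1-2\alpha)$. Splitting it at $u=1/N$ also bounds it by $3\epsilon^\alpha(1+\ln N)$. The total is at most $3V\epsilon^\alpha(C_\alpha+2)\le9C_\alpha V\epsilon^\alpha$. ∎

**Proof of Theorem 1.** Both classes are contained in $\Pi_{\le b}$. Let $W=V^\pi-V^{\widehat\pi}$. Since $V^{\widehat\pi}_{\widehat M}\ge V^\pi_{\widehat M}$, Lemma 3 gives $W\le\zeta$ at all frequent states.

At any other state, every action is bootstrapped. Both policies then equal $\pi_b$, so $W=\gamma P^{\pi_b}W$ there. A positive maximum of $W$ must consequently be attained at a frequent state. ∎

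### A.3 Known behavioural policy

We use the following result of Bubeck et al. (2013, Lemma 2). There is an absolute constant $C_0$ such that, given $k\ge C_0\ln(2/\delta')$ i.i.d. copies of $G$ and any $p\in(1,2]$, the median-of-means estimator is within

$$C_0\|G-\mathbb EG\|_p\big(\ln(2/\delta')/k\big)^{1-1/p}$$

of $\mathbb EG$ with probability at least $1-\delta'$.

**Proof of Theorem 2.** Let $\Lambda'=\ln(SAJ/\delta)$. We may assume that $N/(J\Lambda')$ exceeds a large absolute constant, since otherwise the bound is trivial.

Assign the trajectories independently and uniformly to folds $0,\dots,J$. Set $N'=N/(J+1)$, and let $\mathcal K$ contain the pairs seen at least $N'/2$ times in fold $0$. By acyclicity, each fold count is binomial given $\mathcal D$. Chernoff's bounds show that, with probability at least $1-\delta/2$:

- every pair with $N_{\mathcal D}\ge N$ is in $\mathcal K$;
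- no pair with $N_{\mathcal D}<N/4$ is in $\mathcal K$;
- every pair with $N_{\mathcal D}\ge N/4$ occurs at least $N'/8$ times in each fold.

On this event, the class of policies that copy $\pi_b$ outside $\mathcal K$ contains $\Pi_b$. Let $Q_{\mathcal K}$ be the optimal action-value function of that class, restricted to $\mathcal K$.

Let $f:\mathcal K\to[-V,V]$, and consider a trajectory that starts with $y\in\mathcal K$. Let $\tau$ be the first $t\ge1$ with $y_t\in\mathcal K$. Set $c_t=r_t$ for $t<\tau$, set $c_\tau=\max_{a:(x_\tau,a)\in\mathcal K}f(x_\tau,a)$, and set $c_t=0$ after $\tau$ or after termination. The operator

$$\mathcal Tf(y)=\mathbb E^{\pi_b}_y\sum_t\gamma^tc_t$$

is a $\gamma$-contraction. Unrolling the constrained Bellman equation shows that $\mathcal TQ_{\mathcal K}=Q_{\mathcal K}$.

From the suffix of a logged trajectory that starts at $y$, form

$$G=\sum_{t<J}c_t\prod_{s=1}^t\frac{\gamma\,\pi_b(a_s|x_s)}{\mu(a_s|x_s)}.$$

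Then $|\mathbb EG-\mathcal Tf(y)|\le HV/N$. Moreover, (2) gives $\|G\|_p\le JV$ for $p=1/(1-\alpha)$.

Start from $f_0=0$. For $j=1,\dots,J$, estimate $\mathcal Tf_{j-1}$ by median of means on fold $j$, and clip to $[-V,V]$ to obtain $f_j$. Given the assignment, the earlier folds, and which trajectories of fold $j$ visit $y$, the suffixes are i.i.d. Except on a further event of probability $\delta/2$, all the estimates therefore have error at most $\epsilon'=O(JV(J\Lambda'/N)^\alpha)$.

Clipping cannot increase the distance to $Q_{\mathcal K}$, so

$$\|f_j-Q_{\mathcal K}\|_\infty\le\gamma\|f_{j-1}-Q_{\mathcal K}\|_\infty+\epsilon',\qquad\text{and hence}\qquad\|f_J-Q_{\mathcal K}\|_\infty\le H\epsilon'+V/N.$$

Return the policy that copies $\pi_b$ outside $\mathcal K$ and gives the remaining mass to a maximizer of $f_J$. It loses at most $2\|f_J-Q_{\mathcal K}\|_\infty$ per step, so its regret is at most $2H(H\epsilon'+V/N)$. ∎

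## B. Proofs of the Lower Bounds

### B.1 The amplifier

An *amplifier* is a reward-free part of an MDP with one entry state. A trajectory leaves it either by terminating or through an *exit*. Let $T$ be the number of actions played inside it.

**Lemma 4 (Amplifier).** *For every $h\in(0,1)$, there is a deterministic acyclic amplifier with $O_{b,m}(\ln^3(e/h))$ states such that*

$$\mathbb P_m(\text{exit})\le h,\qquad\mathbb E_b[\gamma^T;\text{exit}]\ge\tfrac12\,(hm_0/e)^\alpha.$$

*The subscript indicates the action distribution used in every state.*

*Proof.* Let $p=1/(1-\alpha)$ and $\nu(a)=m(a)(\gamma b(a)/m(a))^p$. Since $\Phi_\alpha(b,m)=1$, this is a probability distribution. On the support of $b$, let $\xi(a)=\ln(\nu(a)/m(a))$. Then $\xi\le\bar\xi:=\ln(1/m_0)$, and

$$m(a)=\nu(a)e^{-\xi(a)},\qquad\gamma b(a)=\nu(a)e^{-\alpha\xi(a)}.\tag{4}$$

We first bound the drift of $\xi$. Let $\Psi(s)=\ln\sum_{b(a)>0}m(a)(b(a)/m(a))^s$. The distribution proportional to $m(b/m)^s$ has KL divergence $s\Psi'(s)-\Psi(s)$ from $m$, which is non-decreasing for $s>0$. Comparing $s=p$ with $s=1$ gives $\mathbb E_\nu\xi\ge\kappa:=\mathrm{KL}(b\|m)>0$.

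Set $\ell=\ln(1/h)$ and $t_0=\lceil4(\ell+1+\bar\xi)/\kappa\rceil$. Let $\tilde\xi$ be $\xi$ rounded down to a multiple of $1/t_0$. The states are the pairs $(t,z)$ with $0\le t<t_0$ and $z$ a multiple of $1/t_0$ in $[-3,\ell)$. There are at most $t_0((\ell+3)t_0+1)$ of them, and the entry is $(0,0)$.

An action with $b(a)=0$ terminates. For any other action, let $z'=z+\tilde\xi(a)$. The trajectory exits if $z'\ge\ell$, moves to $(t+1,z')$ if that is a state, and terminates otherwise.

Let $\Sigma_t$ be the sum of the first $t$ unrounded increments. For $t\le t_0$, it exceeds the rounded sum by an amount in $[0,1]$. Thus $\ell\le\Sigma_T\le\ell+1+\bar\xi$ on exit. By (4),

$$\mathbb P_m(\text{exit})=\mathbb E_\nu[e^{-\Sigma_T};\text{exit}]\le h,$$

$$\mathbb E_b[\gamma^T;\text{exit}]=\mathbb E_\nu[e^{-\alpha\Sigma_T};\text{exit}]\ge(hm_0/e)^\alpha\,\mathbb P_\nu(\text{exit}).$$

Under $\nu$, the process $e^{-\Sigma_t}$ is a supermartingale, so $\Sigma$ ever falls to $-2$ or below with probability at most $e^{-2}$. By Wald's identity, its first passage time to $[\ell+1,\infty)$ has mean at most $(\ell+1+\bar\xi)/\kappa\le t_0/4$. That time therefore exceeds $t_0$ with probability at most $1/4$. If neither event occurs, the trajectory exits. Hence $\mathbb P_\nu(\text{exit})\ge3/4-e^{-2}>1/2$. ∎

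### B.2 Optimality of the exponent

Both lower bounds use the following frame. At $x_0$, we set $\pi_b=\mu=m$ and pay no reward. Fix an action $a_0$ with $m(a_0)=m_0$. It enters the amplifier with probability $1/8$ and otherwise terminates. All other actions terminate.

Inside the amplifier, $(\pi_b,\mu)=(b,m)$. Its exit leads to a *final state*, where the baseline is $b$, one reward is paid, and the trajectory terminates.

Let $g(\pi)$ be the discounted probability that $\pi$ reaches a final state. Let $\pi^1$ play $a_0$ at $x_0$ and let $\pi^0$ play another action there, both following the baseline elsewhere. Then

$$v:=g(\pi^1)\ge\tfrac1{32}(hm_0/e)^\alpha,\qquad g(\pi_b)=m_0v,\qquad g(\pi^0)=0.\tag{5}$$

Take $n=\lceil2N/m_0\rceil$. Each action at $x_0$ has expected count at least $2N$. The expected number of entries into the amplifier is at most $3N/8$, and that of exits is at most $3Nh/8$.

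Let $\mathcal G$ be the event that all actions at $x_0$ have count at least $N$ and fewer than $N$ trajectories enter the amplifier. For $N\ge8\ln(200A)$, Chernoff's bounds give

$$\mathbb P(\mathcal G^c)\le Ae^{-N/4}+e^{-N/8}\le0.01.$$

On $\mathcal G$, acyclicity implies that the bootstrapped pairs are exactly those outside $x_0$. Consequently $\pi^0,\pi^1\in\Pi_b$. Each SPIBB variant then follows the baseline outside $x_0$ and has $g(\widehat\pi)\in\{0,v\}$.

**Proof of Theorem 3.** Take $h=1/(8N)$ and a single final state with behaviour $m$. It pays $+1$ in $M_+$ and $-1$ in $M_-$, so $\rho(\pi)=\pm g(\pi)$. By (5), $v/2\ge\zeta_0$.

With probability at least $0.99-3/64>0.94$, the event $\mathcal G$ holds and no trajectory exits. On this event, the data have the same law in both instances. At least one of the two sub-events $g(\widehat\pi)\ge v/2$ and $g(\widehat\pi)<v/2$ has probability at least $0.47$. In the first case, $\widehat\pi$ loses at least $v/2$ to $\pi^0$ in $M_-$. In the second, it loses at least $v/2$ to $\pi^1$ in $M_+$.

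For SPIBB, the corresponding losses against the baseline are $(1-m_0)v$ and $m_0v$. Both are at least $2m_0\zeta_0$, since $m_0\le1/2$. ∎

### B.3 Dependence on the number of states

**Lemma 5 (Moment matching).** *Let $L\ge2$ be an integer, $\eta\in(0,1)$ and $w_{max}=2L^2/\eta$. There are a random weight $w\in[1,w_{max}]$, a random sign $\sigma$, and an event called "ordinary" on which $(w,\sigma)=(1,+1)$, such that*

$$\mathbb E[w;\text{not ordinary}]\le\eta,\qquad\mathbb E[\sigma w^j]=0\quad(2\le j\le L).$$

*Proof.* Let $f$ be a polynomial of degree below $L$ with $f(0)=0$. The Markov brothers' inequality bounds $|f'|$ on $[0,w_{max}]$ by $(2L^2/w_{max})\max_{[0,w_{max}]}|f|$. Hence $|f|\le\eta\max_{[0,w_{max}]}|f|$ on $[0,1]$. Since $\eta<1$, the maximum is attained on $[1,w_{max}]$, and so $|f(1)|\le\eta\max_{[1,w_{max}]}|f|$.

By the Hahn–Banach and Riesz theorems, a signed measure on $[1,w_{max}]$ of total variation at most $\eta$ represents $f\mapsto f(1)$ on these polynomials. Dividing it by $w$ gives a signed measure $\omega$ with $\int w\,d|\omega|\le\eta$ and $\int w^jd\omega=1$ for $2\le j\le L$.

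Choose the ordinary outcome with probability $1/(1+\|\omega\|)$. Otherwise, draw $w$ from $|\omega|/\|\omega\|$ and let $\sigma$ be the opposite of the sign of $\omega$ at $w$. Both properties follow. ∎

**Proof of Theorem 4.** Choose an action $a_*$ with $b_*:=b(a_*)>m_*:=m(a_*)$. Set

$$\theta=\frac{b_*(b_*-m_*)}4,\quad\eta=\frac\theta{1600},\quad k=\Big\lfloor\frac S2\Big\rfloor,\quad L=\lceil\ln(100k)\rceil,$$

$$\lambda=\frac\eta{4e^2L},\qquad h=\min\Big\{\frac12,\frac{\lambda k}{100N}\Big\}.$$

For $C_1$ large enough, we have $N\ge8\ln(200A)$, $\lambda k\ge40$ and $k\theta^2\ge1600$, and the amplifier has at most $S/2-1$ states.

*Step 1: two priors.* Use $k$ final states. Under the prior $\mathsf P_+$, draw their $(w_i,\sigma_i)$ independently from Lemma 5. Under $\mathsf P_-$, do the same and reverse all signs. The exit leads to state $i$ with probability $w_i/\sum_jw_j$.

An independent fair coin sets the behaviour at state $i$ to $m$ or to $b$. Action $a_*$ pays a reward in $\{-1,1\}$, whose mean is $\sigma_ib_*$ if the behaviour is $m$ and $-\sigma_im_*$ if it is $b$. All other actions pay $-\theta$. Every instance so obtained is acyclic and belongs to $\mathcal C_S(b,m)$, and all have the same baseline.

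Averaged over the coin, one visit shows $a_*$ with reward $r\in\{-1,1\}$ with probability

$$\tfrac14m_*(1+r\sigma_ib_*)+\tfrac14b_*(1-r\sigma_im_*)=\tfrac14(m_*+b_*).$$

A single visit therefore has the same law for both signs. The mean reward of $a_*$, averaged over the coin, is nevertheless $\sigma_i(b_*-m_*)/2$.

*Step 2: the datasets are close in law.* First suppose that state $i$ is observed a Poisson number of times, with mean $\lambda w_i$, independently across states. The laws of zero or one observation do not depend on the sign. For one state, the total variation distance between the two priors is thus at most

$$\sum_{j\ge2}\Big|\mathbb E\Big[\sigma e^{-\lambda w}\frac{(\lambda w)^j}{j!}\Big]\Big|\le\sum_{d>L}\frac{(2\lambda w_{max})^d}{d!}\le\sum_{d>L}e^{-d}\le e^{-L}.$$

The first inequality expands the exponential and uses Lemma 5 to cancel the terms of degree $2,\dots,L$. The second uses $2\lambda w_{max}=L/e^2$ and $d!\ge(d/e)^d$. Over all $k$ states, the distance is at most $0.01$.

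Given the instance and the size of this Poisson sample, its observations in random order are i.i.d. visits to the final states. We can therefore use them to complete the trajectories that exit. Since all $w_i\ge1$, the sample has at least $\lambda k/2$ observations except with probability $e^{-\lambda k/8}\le0.01$. By Markov's inequality, the number of exits exceeds $\lambda k/2$ with probability at most $0.01$.

This simulation fails with probability at most $0.02$ under each prior. The two laws of $\mathcal D$ are thus within total variation distance $0.05$.

*Step 3: the values differ.* Write $\rho(\pi)=g(\pi)U(\pi)$, where $U(\pi)\in[-1,1]$ is the expected final reward given an exit. Call a final state *fresh* if it is ordinary and absent from $\mathcal D$.

The probability mass of the non-fresh states has expectation at most $\eta+3\lambda/800\le2\eta$. It exceeds $\theta/8$ with probability at most $0.01$.

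Now condition on the weights, the signs, the ordinary labels, the dataset and the algorithm's randomness. The coins of the fresh states remain independent and fair. Each fresh state has mass at most $1/k$, so their total contribution to $U(\widehat\pi)$, or to $U(\pi_b)$, has variance at most $1/k$. By Chebyshev's inequality, it deviates from its conditional mean by more than $\theta/4$ with probability at most $0.01$.

Under $\mathsf P_-$, every action at a fresh state has conditional mean reward at most $-\theta$. Under $\mathsf P_+$, the baseline has conditional mean reward at least $2\theta-\theta=\theta$ there. Since $\theta(1-\theta/8)-\theta/8-\theta/4\ge\theta/2$, we obtain

$$\mathsf P_-\big(U(\widehat\pi)\le-\theta/2\big)\ge0.98,\qquad\mathsf P_+\big(U(\pi_b)\ge\theta/2\big)\ge0.98.\tag{6}$$

*Step 4: conclusion.* The function $g$ is the same in all the instances. Let $\mathcal E=\{g(\widehat\pi)\ge\theta v/4\}$. By Step 2, one of $\mathsf P_-(\mathcal E)$ and $\mathsf P_+(\mathcal E^c)$ is at least $0.475$. Intersecting with $\mathcal G$ and the relevant event in (6) leaves probability above $1/3$.

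- In the first case, $\rho(\widehat\pi)\le-\theta^2v/8$, whereas $\rho(\pi^0)=0$.
- In the second case, $\rho(\widehat\pi)\le\theta v/4$, whereas $\rho(\pi^1)\ge\theta v/2$.

The regret is at least $\theta^2v/8$ in both cases. For SPIBB, we have $U(\widehat\pi)=U(\pi_b)$ and $g(\widehat\pi)\in\{0,v\}$, so the loss against the baseline is at least $m_0\theta v/2$.

A probability above $1/3$ under a prior is attained by some instance. Finally, (5) and the choice of $h$ give $v\ge c'\min\{1,S/(N\ln S)\}^\alpha$, where $c'$ depends only on $(b,m)$ because $\alpha\le1$. ∎

For a pair $b\ne m$ that is not far, replace the amplifier with one state that exits with probability $h$ under every action. The inequalities of Lemma 4 then hold with exponent $1$, and the rest of the proof is unchanged. This proves the remark in Section 3.2.

**Proof of Corollary 1.** The upper bound follows by solving for $N$ in Theorem 1 with $\delta=1/4$.

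For the lower bound, let $c=\min\{c_1/2,1/e\}$ and $N=\lfloor(S/\ln S)(c/\zeta)^{1/\alpha}\rfloor$. Then $N\ge\lfloor S/\ln S\rfloor$ and $\ln N\le\ln S+\alpha^{-1}\ln(1/\zeta)$. For $C$ large enough, Theorem 4 applies and gives regret at least $2\zeta$ with probability at least $1/3$.

Lowering the threshold only enlarges $\Pi_b$, so no smaller threshold can succeed either. Hence $N^\star(\zeta)\ge N+1$. ∎
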